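# An $\alpha_*-\Omega(m^{-1/3})$ Approximation Algorithm for the Metric Uncapacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic polynomial-time algorithm for the metric uncapacitated facility location (UFL) problem with approximation ratio $\alpha_*-\Omega(m^{-1/3})$. Here $m$ is the number of facilities, and $\alpha_*\approx1.463$ is the best constant ratio possible unless $\mathbf P=\mathbf{NP}$. Li's ratio of 1.488 was recently lowered to $\alpha_*+\epsilon$, and then to $\alpha_*-\Omega(m^{-1/2})$ by Hajiaghayi, Mahdian and Mirrokni, who also proved that the natural linear program has integrality gap $\alpha_*-\Theta(m^{-1/2})$. Our ratio is measured against the integral optimum, and for large $m$ it is below this gap. We keep their rounding step and follow it with a new augmentation step guided by a semidefinite program.

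*Keywords:* Approximation, Facility Location Problem, Semidefinite Programming

## 1. Introduction

We study how well the metric uncapacitated facility location (UFL) problem can be approximated. An instance consists of a set $\mathcal F$ of $m$ facilities with opening costs $f_i\ge0$, a set $\mathcal C$ of clients, and a metric $d$ on $\mathcal F\cup\mathcal C$. All data are rational. A solution is a nonempty set $S\subseteq\mathcal F$. It has facility cost $f(S)=\sum_{i\in S}f_i$ and connection cost $C(S)=\sum_{j\in\mathcal C}\min_{i\in S}d(i,j)$. The objective is to minimize $\mathsf{cost}(S)=f(S)+C(S)$.

The first constant ratio was obtained by Shmoys, Tardos and Aardal [18]. Later work reached 1.61 [12], 1.52 [15] and 1.5 [2], and then Li [13] reached 1.488. In 2026, OpenAI [16] gave a new analysis of the iterative rounding framework of Byrka et al. [3] for $k$-median. As observed in [4], it yields the ratio $\alpha_*+\epsilon$ for UFL, where $\alpha_*\approx1.463$ solves $\alpha_*=1+2e^{-\alpha_*}$. The best previous ratio is $\alpha_*-\Omega(m^{-1/2})$, due to Hajiaghayi, Mahdian and Mirrokni [11].

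There are two obstacles to further progress. First, Guha and Khuller [10] ruled out every constant ratio below $\alpha_*$, under an assumption later weakened to $\mathbf P\ne\mathbf{NP}$ (see [13]). Jain, Mahdian and Saberi [12] extended their argument to the curve $(\gamma,1+2e^{-\gamma})$ of separate factors for the two costs. Thus only the term that depends on $m$ can be improved. Second, the natural LP relaxation has integrality gap at least $\alpha_*-72/\sqrt m$ for $m\ge64$ [11, Theorem 1.3]. Thus no analysis against that relaxation can improve the order of this term. We overcome the second obstacle.

**Theorem 1.** *There are a constant $c>0$ and a deterministic polynomial-time algorithm that, on every metric UFL instance with $m$ facilities, returns a solution of cost at most $\alpha_*-c\,m^{-1/3}$ times the optimal cost.*

A gain of the same order is available along the bifactor curve for $\gamma>1$.

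**Theorem 2.** *For every constant $L\ge1$ there are a constant $c_L>0$ and a deterministic polynomial-time algorithm with the following property. Given a metric UFL instance with $m$ facilities and a rational $\gamma\in[1+1/L,1+L]$, it returns a solution $S$ such that every solution $O\subseteq\mathcal F$ satisfies*
$$\mathsf{cost}(S)\le(\gamma-c_Lm^{-1/3})f(O)+(1+2e^{-\gamma})C(O).$$

Our constants are small and we do not optimize them, so the improvement over [11] is asymptotic in $m$. We do not know whether the exponent $1/3$ is optimal.

The algorithms of [11] round a fractional solution and then open some additional facilities. We change only this last step. If we can compute a near-optimal fractional solution with large coordinates, independent rounding already gives the required gain. Otherwise a semidefinite program supplies many different near-optimal solutions. We then open facilities one at a time, and after each opening we move the remaining fractional solution toward one that uses the new facility fully. This saves cost, because that facility has already been paid for.

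Several ingredients come from earlier work.

- The semidefinite program is a Lovász–Schrijver lift [14] with one extra constraint.
- Our case distinction is in the spirit of Charikar, Hajiaghayi and Karloff [6], who obtained a cube-root ratio for Label Cover in spite of a square-root LP gap.
- Filmus, Schwartz and Smal [8] combined semidefinite programming with mixing in a uniform solution to beat the LP for maximum coverage when half of the sets may be chosen.
- We use the concave objective of Poisson rounding [7], a random walk with frozen coordinates guided by a semidefinite program as in Bansal's work on discrepancy [1], and pessimistic estimators [17].

Section 2 reviews what we need from [11]. Section 3 presents the new step and proves both theorems.

## 2. Review of Rounding and Augmentation in [11]

The natural LP relaxation is
$$\min\ \sum_if_iy_i+\sum_{i,j}d(i,j)x_{i,j}\quad\text{s.t.}\quad\sum_ix_{i,j}=1\ \ \forall j,\qquad0\le x_{i,j}\le y_i\le1\ \ \forall i,j.\tag{1}$$
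The two sums in the objective are the facility cost and the connection cost of $(x,y)$. The following is the only result on facility location that our proof takes from the literature. It rests on the comparison inequality of [16].

**Theorem 3** ([11, Theorem 4.1]). *There is a deterministic polynomial-time algorithm that takes a metric UFL instance and any feasible rational solution of (1), with facility cost $F$ and connection cost $C$, and returns a solution of cost at most $F+(1+2/e)C$.*

The factors $1$ and $1+2/e$ are balanced by the classical method of scaling the facility costs and then augmenting the solution [5, 10, 15]. From now on $L\ge1$ is fixed and $\tau\in[1/L,L]$ is rational. In the end we take $\tau=\gamma-1$.

**Lemma 4.** *Given a rational $\xi\in(0,1]$, we can find in polynomial time a solution $S_0$ such that every solution $O$ satisfies*
$$f(S_0)+e^{-\tau}C(S_0)\le(1+3\xi)f(O)+e^{-\tau}(1+2/e)C(O).$$

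*Proof.* Choose rationals $\sigma,\sigma'$ with $e^\tau\le\sigma\le(1+\xi)e^\tau$ and $\sigma'\le1+2/e\le(1+\xi)\sigma'$. Find a feasible solution of (1) whose two costs $F,C$ minimize $\sigma F+\sigma'C$. Round it by Theorem 3, using the opening costs $\sigma f_i$. The result $S_0$ satisfies
$$\sigma f(S_0)+C(S_0)\le\frac{1+2/e}{\sigma'}(\sigma F+\sigma'C)\le(1+\xi)\sigma f(O)+(1+2/e)C(O).$$
Multiply by $e^{-\tau}$ and use $(1+\xi)^2\le1+3\xi$. $\square$

Choosing which facilities to add to $S_0$ is a coverage problem.

**Definition 5 (coverage instance).** A *coverage instance* has facilities $\mathcal F$ with rational costs $f_i\ge0$, and a finite set $\mathcal U$ of elements. Each $u\in\mathcal U$ has a rational weight $w_u>0$ and a set $\mathcal F_u\subseteq\mathcal F$. For $T\subseteq\mathcal F$, let $g(T)$ be the total weight of the elements $u$ with $T\cap\mathcal F_u\ne\emptyset$. The *profit* of $T$ is $g(T)-f(T)$.

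**Claim 6.** *Given $S_0$, we can build in polynomial time a coverage instance on $\mathcal F$ with $g(T)=C(S_0)-C(S_0\cup T)$ for all $T$.*

*Proof.* For a client $j$, let $d_1<\dots<d_k$ be the distinct distances from $j$ to facilities, up to and including the distance $d_k$ from $j$ to $S_0$. For each $t<k$, create an element of weight $d_{t+1}-d_t$ with the set $\{i:d(i,j)\le d_t\}$. The weight of those covered by $T$ equals the decrease in the connection cost of $j$. $\square$

## 3. An $\alpha_*-\Omega(m^{-1/3})$ Approximation Algorithm for the UFL Problem

The classical augmentation step obtains profit at least $(1-e^{-\tau})g(O)-\tau f(O)$ for every $O$. Most of this section proves the following stronger bound.

**Theorem 7.** *For every constant $L\ge1$ there are a constant $c'_L\in(0,1]$ and a deterministic polynomial-time algorithm with the following property. Given a coverage instance with $m$ facilities and a rational $\tau\in[1/L,L]$, it returns $T\subseteq\mathcal F$ such that every $O\subseteq\mathcal F$ satisfies*
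$$g(T)-f(T)\ge(1-e^{-\tau})g(O)-(\tau-c'_Lm^{-1/3})f(O).$$

We first explain informally where the exponent comes from. The classical bound can be obtained from a fractional solution $z$ by opening each $i$ with probability $1-e^{-\tau z_i}$. Suppose that $f(O)\approx1$ and that no such rounding gains $\eta$ over that bound. Then two conditions must hold.

1. Every near-optimal $z$ covers a typical element either about once or almost not at all.
2. Every near-optimal $z$ that we can compute has $\sum_if_iz_i^2=O(\eta)$.

Whenever a facility $a$ opens, we take a step of size $\epsilon$ toward a near-optimal solution with $z_a=1$. In total this saves about $\epsilon$. The two conditions let us choose the steps so that they hardly affect the coverage. The second also bounds the relative variance accumulated by each coordinate by $O(\epsilon^2\eta m)$. We need this variance to be small, so that the coordinates stay nonnegative, and we need $\epsilon\gg\eta$. Both are possible when $\eta$ is a small multiple of $m^{-1/3}$.

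We now fix the conventions for the proof. We open all facilities of cost zero and delete them, along with the elements they cover. It suffices to prove the theorem for what remains, so we assume that all $f_i>0$.

The algorithm builds a list of sets, including $\emptyset$, and returns the most profitable one. We may therefore fix a nonempty $O$ in the analysis. The algorithm tries every power of two between $\frac12\min_if_i$ and $\sum_if_i$ as a common unit for costs and weights. We analyze the trial in which
$$1\le f(O)\le2.$$

Let $\beta\in(0,1/4]$ be a sufficiently small rational constant depending only on $L$. Put
$$\epsilon=\frac{\beta}{\lceil m^{1/3}\rceil},\qquad\eta=\beta^2\epsilon,\qquad\text{so that}\qquad\eta^3m\le\beta^9,\quad\epsilon^2\eta m\le\beta^5.\tag{2}$$
*In Sections 3.1–3.3, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $L$, and not on $\beta$.*

For $z\in\mathbb R^{\mathcal F}$ we write
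$$z(u)=\sum_{i\in\mathcal F_u}z_i,\qquad f\cdot z=\sum_if_iz_i,\qquad\|z\|^2=\sum_if_iz_i^2.$$
The indicator vector of a set $T$ is $\mathbf 1_T$, and $w(\mathcal U')$ is the total weight of $\mathcal U'\subseteq\mathcal U$.

### 3.1. The Structure of Near-Optimal Fractional Solutions

For nonnegative vectors $x$ and $z$, define the concave functions
$$P(x)=\sum_uw_u(1-e^{-x(u)})-f\cdot x,\qquad V(z)=(1-e^{-\tau})\sum_uw_u\min\{1,z(u)\}-\tau f\cdot z.$$
The value we must beat is $V(\mathbf 1_O)=(1-e^{-\tau})g(O)-\tau f(O)$.

**Claim 8.** *Let $\phi(t)=\min\{t,|t-1|,1\}$. For every $z\ge0$,*
$$P(\tau z)\ge V(z)+\Omega(1)\sum_uw_u\phi(z(u)).$$

*Proof.* We have $P(\tau z)-V(z)=\sum_uw_u\psi(z(u))$, where $\psi(t)=1-e^{-\tau t}-(1-e^{-\tau})\min\{1,t\}$. On $[0,1]$ the function $\psi$ is strictly concave and vanishes at both ends, so $\psi\ge2\psi(1/2)\phi$. On $[1,\infty)$ it is concave and increasing, so $\psi\ge\psi(2)\phi$. Both coefficients are bounded away from zero for $\tau\in[1/L,L]$. $\square$

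To *round* a vector $x\ge0$ means to open each $i$ independently with probability $1-e^{-x_i}$. The expected profit is
$$P(x)+\sum_if_i(x_i-1+e^{-x_i})\ \ge\ P(x).\tag{3}$$
The method of conditional expectations finds a set with at least the expected profit. We account for numerical errors in Section 3.4.

Let $P^*=\max_{x\ge0}P(x)$. Claim 8 gives $V(\mathbf 1_O)\le P^*$. The maximum is attained in the box $0\le x_i\le w(\mathcal U)/f_i$, so convex optimization [9] approximates it in polynomial time. We compute a rational vector $x^\circ\ge0$ and rationals $B$ and $\lambda\ge1-e^{-\tau}$ with
$$P(x^\circ)\ge P^*-\eta,\qquad P^*-3\eta\le B\le P^*-2\eta,\qquad(\lambda-1+e^{-\tau})\,w(\mathcal U)\le\eta.$$

**Definition 9 (near-optimal solutions).** Let $\mathcal K$ be the set of $z\in[0,1]^{\mathcal F}$ such that
$$1\le f\cdot z\le2\qquad\text{and}\qquad\lambda\sum_uw_u\min\{1,z(u)\}-\tau f\cdot z\ge B.$$

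The set $\mathcal K$ is a polytope. It has a linear description of polynomial size, with one auxiliary variable for each element.

If $\mathbf 1_O\notin\mathcal K$, then $V(\mathbf 1_O)<B\le P(x^\circ)-\eta$, and rounding $x^\circ$ gives profit at least $V(\mathbf 1_O)+\eta$. *Until the end of Section 3.3 we assume $\mathbf 1_O\in\mathcal K$, and we show how to obtain profit $P^*+\eta$.*

By Definition 9 and Claim 8, every $z\in\mathcal K$ satisfies
$$P^*-4\eta\le V(z)\le P(\tau z)\le P^*\qquad\text{and}\qquad\sum_uw_u\phi(z(u))=O(\eta).\tag{4}$$

**Definition 10 (concentrated vector).** Let $\Gamma_1=\lceil10L^2e^L\rceil$. A vector $z\in\mathcal K$ is *concentrated* if $\|z\|^2\ge\Gamma_1\eta$.

**Claim 11.** *If $z\in\mathcal K$ is concentrated, then rounding $\tau z$ gives profit at least $P^*+\eta$.*

*Proof.* For $0\le t\le\tau$ we have $t-1+e^{-t}\ge e^{-\tau}t^2/2$. By (3) and (4), the profit is at least $P^*-4\eta+e^{-\tau}\tau^2\|z\|^2/2\ge P^*+\eta$. $\square$

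We next compute two points of $\mathcal K$ that give information about all of its points, including the unknown point $\mathbf 1_O$.

**Claim 12.** *Let $\ell_1,\ell_2,\dots$ be finitely many linear functions that are nonnegative on $\mathcal K$, and let $t_1,t_2,\ldots>0$. Suppose that $p$ maximizes $\Psi(z)=\sum_k\min\{\ell_k(z),t_k\}$ over $\mathcal K$. Then every $z\in\mathcal K$ satisfies*
$$\sum_{k:\,\ell_k(p)<t_k}\ell_k(z)\le\Psi(p).$$

*Proof.* Evaluate $\Psi$ at $(1-\delta)p+\delta z$ for a small $\delta>0$. A term with $\ell_k(p)<t_k$ equals $(1-\delta)\ell_k(p)+\delta\ell_k(z)$. Any other term is at least $(1-\delta)t_k$. Hence
$$\Psi(p)\ge(1-\delta)\Psi(p)+\delta\sum_{k:\,\ell_k(p)<t_k}\ell_k(z).\qquad\square$$

**Definition 13 (good facilities and regular elements).** By linear programming, find $p\in\mathcal K$ maximizing $\sum_uw_u\min\{z(u),2\}$, and $r\in\mathcal K$ maximizing $\sum_i\min\{f_iz_i,\beta^2/m\}$. The *good* facilities and the *regular* elements are
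$$\mathcal G=\{i:f_ir_i\ge\beta^2/m\},\qquad\mathcal U_1=\{u:1/2\le p(u)<2,\ r(u)\le2\}.$$

**Lemma 14.** *We have $w(\mathcal U_1)=O(1)$, and every $z\in\mathcal K$ satisfies*
$$\sum_{i\notin\mathcal G}f_iz_i\le\beta^2,\tag{5}$$
$$\sum_{u\notin\mathcal U_1}w_u\min\{1,z(u)\}=O(\eta),\tag{6}$$
$$\sum_{u\in\mathcal U_1}w_u|z(u)-1|=O(\eta).\tag{7}$$

*Proof.* By (4),
$$4\eta\ge P(\tau p+p)-P(\tau p)\ge e^{-2\tau}(1-e^{-1/2})\,w(\mathcal U_1)-2.$$
This bounds $w(\mathcal U_1)$. Inequality (5) is Claim 12 applied to $r$.

Let $\bar z=(p+z)/2\in\mathcal K$, and put
$$E_u=\phi(p(u))+\phi(r(u))+\phi(z(u))+\phi(\bar z(u)).$$
By (4), $\sum_uw_uE_u=O(\eta)$.

For (6), we show that $\min\{1,z(u)\}\le4E_u$ when $u\notin\mathcal U_1$. This is clear if $E_u\ge1/4$. Otherwise each of $p(u),r(u),z(u),\bar z(u)$ lies in $[0,1/4)\cup(3/4,5/4)$. Since $u$ is not regular, $p(u)<1/4$. If $z(u)>3/4$, then $3/8<\bar z(u)<3/4$, which is impossible. So $z(u)<1/4$, and $z(u)=\phi(z(u))\le E_u$.

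For (7), let $u\in\mathcal U_1$, so that $|p(u)-1|=\phi(p(u))$. If $z(u)<1$, then $1/4\le\bar z(u)\le3/2$, and therefore $|\bar z(u)-1|\le3\phi(\bar z(u))$. In that case
$$1-z(u)=2(1-\bar z(u))+(p(u)-1)\le6E_u.$$
Thus $\sum_{u\in\mathcal U_1}w_u\max\{1-z(u),0\}=O(\eta)$. Next, Claim 12, followed by (4) and (6) for the vector $p$, gives
$$\sum_{u\in\mathcal U_1}w_uz(u)\le\sum_uw_u\min\{p(u),2\}\le w(\mathcal U_1)+O(\eta).$$
These two bounds imply (7), because $|t-1|=(t-1)+2\max\{1-t,0\}$. $\square$

By (7), the set $O$ covers almost all regular elements exactly once. The semidefinite program needs a second-moment version of this statement. A few elements covered very many times could violate it, so we test for that possibility.

For each $u\in\mathcal U_1$, let $b_u$ be the indicator vector of $\mathcal F_u\cap\mathcal G$. Compute a point $z^u\in\mathcal K$ maximizing $b_u\cdot z$.

**Lemma 15.** *There is an integer $\Gamma_2$, depending only on $L$, such that if no $z^u$ is concentrated, then*
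$$\sum_{u\in\mathcal U_1}w_u(b_u\cdot\mathbf 1_O-1)^2\le\Gamma_2\beta^2.$$

*Proof.* Write $n_u=b_u\cdot\mathbf 1_O$, and note that $n_u\le\mathbf 1_O(u)$. For a regular element $u$,
$$\sum_{i\in\mathcal F_u\cap\mathcal G}\frac1{f_i}\le\frac m{\beta^2}\,r(u)\le\frac{2m}{\beta^2}.$$
Since $\mathbf 1_O\in\mathcal K$, the Cauchy–Schwarz inequality gives
$$n_u\le b_u\cdot z^u\le\|z^u\|\sqrt{2m}/\beta\le h,\qquad\text{where }h=\sqrt{2\Gamma_1\eta m}/\beta.$$
If $n_u\ge1$, then $(n_u-1)^2\le h\,|\mathbf 1_O(u)-1|$. By (7) and (2), these elements contribute $O(h\eta)=O(\beta^{7/2})$.

It remains to bound the weight of the regular elements with $n_u=0$. Those with $\mathbf 1_O(u)\ne1$ have weight $O(\eta)$ by (7). Let $\mathcal U'$ consist of the others. Each of them is covered by $O'=O\setminus\mathcal G$, and $f(O')\le\beta^2$ by (5). By (4),
$$4\eta\ge P(\tau\mathbf 1_O+\mathbf 1_{O'})-P(\tau\mathbf 1_O)\ge e^{-\tau}(1-e^{-1})\,w(\mathcal U')-\beta^2.$$
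Since $\eta\le\beta^2$, all three contributions are $O(\beta^2)$. $\square$

If some $z^u$ is concentrated, we are done by Claim 11. We assume from now on that none is.

### 3.2. Finding the Update Directions

Consider the following system in a vector $y\in\mathbb R^{\mathcal F}$ and a symmetric matrix $X$ with rows $X_i$:
$$y\in\mathcal K,\qquad X_{ii}=y_i\ \text{ and }\ X_i\in y_i\mathcal K\quad\forall i\in\mathcal F,\tag{8}$$
$$\sum_{u\in\mathcal U_1}w_u\left(b_u^\top Xb_u-2\,b_u\cdot y+1\right)\le\Gamma_2\beta^2,\tag{9}$$
$$X-yy^\top\succeq0.\tag{10}$$
The condition $X_i\in y_i\mathcal K$ is linear: multiply the constant terms in the description of $\mathcal K$ by $y_i$. It implies $0\le X_{ia}\le y_i$ for all $a$. By Lemma 15, the pair $y=\mathbf 1_O$, $X=\mathbf 1_O\mathbf 1_O^\top$ is feasible.

We need to satisfy (10) only approximately. The set $\mathcal G$ is nonempty by (5). Let
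$$\zeta=\min\Big\{\beta^2/m,\ \min_{i\in\mathcal G}r_i^2\Big\}>0.$$
The smallest eigenvalue of $X-yy^\top$ is the minimum of $v^\top Xv-(v\cdot y)^2$ over Euclidean unit vectors $v$, so it is concave in $(y,X)$. We maximize it to within $\zeta$ over the rational polytope (8)–(9), using the ellipsoid method in the affine hull of that polytope [9]. This takes polynomial time. It gives a rational pair $(y,X)$ that satisfies (8) and (9) exactly and has $X-yy^\top+\zeta I\succeq0$.

The vectors $r$, $y$ and $X_i/y_i$ (for $y_i>0$) lie in $\mathcal K$. If one of them is concentrated, we are again done, so we assume that none is. Define
$$s=\frac\tau4(y+r).$$
Then
$$y_i+r_i=\frac{4s_i}\tau,\qquad s_i\le\frac\tau2,\qquad\|s\|^2=O(\eta),\qquad\frac1{s_a}\le\frac{4m}{\tau\beta^2}f_a\quad\forall a\in\mathcal G.\tag{11}$$

Let $Z\succeq0$ be the principal submatrix of $X-yy^\top+\zeta I$ indexed by $\mathcal G$. We identify vectors supported on $\mathcal G$ with vectors in $\mathbb R^{\mathcal G}$. For $u\in\mathcal U_1$, put $\nu_u=b_u^\top Zb_u\ge0$.

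**Lemma 16.** *The matrix $Z$ has the following properties.*

1. *$Z_{ia}\ge-y_iy_a$ and $Z_{ii}\ge y_i-y_i^2$ for all $i,a\in\mathcal G$.*
2. *$\sum_{u\in\mathcal U_1}w_u\nu_u=O(\beta^2)$.*
3. *If $u\in\mathcal U_1$ and $0\le v\le b_u$, then $v^\top Zv\le\nu_u+y(u)^2$.*
4. *$\sum_{a\in\mathcal G}(\epsilon Z_{ia})^2/s_a\le\beta^2s_i^2$ for all $i\in\mathcal G$.*

*Proof.* Property 1 follows from (8).

For property 2, the inequality $t^2\ge2t-1$ gives $\nu_u\le b_u^\top Xb_u-2\,b_u\cdot y+1+\zeta m$. Now apply (9), $\zeta m\le\beta^2$ and $w(\mathcal U_1)=O(1)$.

For property 3, the numbers $Z_{ia}+y_iy_a$ are nonnegative, so
$$v^\top Zv\le\sum_{i,a\in\mathcal G}v_iv_a(Z_{ia}+y_iy_a)\le\nu_u+(b_u\cdot y)^2\le\nu_u+y(u)^2.$$

For property 4, row $i$ of $Z$ is a restriction of $X_i-y_iy+\zeta\mathbf 1_{\{i\}}$. None of the tested vectors is concentrated, so $\|X_i\|$ and $\|y_iy\|$ are at most $y_i\sqrt{\Gamma_1\eta}$. Also,
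$$\|\zeta\mathbf 1_{\{i\}}\|\le r_i^2\sqrt{f_i}\le r_i\|r\|\le r_i\sqrt{\Gamma_1\eta}.$$
Hence $\sum_{a\in\mathcal G}f_aZ_{ia}^2=O(\eta)s_i^2$. By (11) and (2),
$$\sum_{a\in\mathcal G}\frac{(\epsilon Z_{ia})^2}{s_a}=O\!\left(\frac{\epsilon^2\eta m}{\beta^2}\right)s_i^2=O(\beta^3)s_i^2.$$
This is at most $\beta^2s_i^2$ when $\beta$ is small enough. $\square$

We would like to use the columns of $\epsilon Z$ as update directions. However, its large eigenvalues could make the coverage of an element fluctuate too much. We damp them with the formula familiar from linear least-squares estimation. Let $H=\epsilon Z$, let $D$ be the diagonal matrix with entries $s_i>0$ for $i\in\mathcal G$, and define
$$A=H-H(D+H)^{-1}H.$$
The last part of the next lemma says that the damping nearly preserves the lower bounds on the entries.

**Lemma 17.** *The matrix $A$ is symmetric, and for all $i,a\in\mathcal G$,*
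$$0\preceq AD^{-1}A\preceq A\preceq\epsilon Z,\tag{12}$$
$$\sum_{a'\in\mathcal G}A_{ia'}^2/s_{a'}\le\beta^2s_i^2,\tag{13}$$
$$A_{ia}\ge-s_is_a,\qquad\epsilon y_i-s_i^2\le A_{ii}\le s_i.\tag{14}$$

*Proof.* Let $N=D^{-1/2}HD^{-1/2}\succeq0$. Then $D^{-1/2}AD^{-1/2}=N(I+N)^{-1}$. For $t\ge0$, the number $t'=t/(1+t)$ satisfies
$$0\le t'^2\le t'\le t,\qquad t'^2\le t^2,\qquad0\le t-t'\le t^2.$$
Apply these inequalities to the eigenvalues of $N$, and multiply by $D^{1/2}$ on both sides. We obtain (12), as well as
$$AD^{-1}A\preceq HD^{-1}H\qquad\text{and}\qquad0\preceq H-A\preceq HD^{-1}H.$$
By Lemma 16(4), the $i$-th diagonal entry of $HD^{-1}H$ is at most $\beta^2s_i^2$. The first relation therefore gives (13).

The second shows that $H-A$ is positive semidefinite with diagonal entries at most $\beta^2s_i^2$. Hence $|H_{ia}-A_{ia}|\le\beta^2s_is_a$. For small $\beta$,
$$\epsilon y_iy_a+\beta^2s_is_a\le(16\epsilon/\tau^2+\beta^2)s_is_a\le s_is_a,$$
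so Lemma 16(1) gives both lower bounds in (14). Finally, (13) gives $A_{ii}\le\beta s_i^{3/2}$, which is at most $s_i$ for small $\beta$. $\square$

### 3.3. Opening Facilities Adaptively

The process has $R=\lceil\sum_is_i\rceil$ rounds, so $1\le R\le\lceil Lm\rceil$. Its state after $t$ rounds consists of a set $S^t$ of open facilities and a vector $\Delta^t\in\mathbb R^{\mathcal F}$. Initially $S^0=\emptyset$ and $\Delta^0=0$. Put
$$\rho_t=1-t/R,\qquad x^t=(1+\rho_t)s+\Delta^t.$$
The vector $x^t$ is the part of the solution that is still fractional. A facility $i$ is *active* at time $t$ if $i\in\mathcal G$ and $\Delta^t_i\ge-s_i/2$.

For $t=0,\dots,R-1$, perform the following round.

1. Draw $a\in\mathcal F\cup\{\perp\}$. Each facility $i$ has probability $s_i/R$, and $\perp$ has the remaining probability.
2. Let $S^{t+1}=S^t\cup\{a\}$ if $a\ne\perp$, and $S^{t+1}=S^t$ otherwise.
3. For each active $i$, set
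$$\Delta_i^{t+1}=\Delta_i^t+\beta\left(\frac{A_{ia}}{s_a}-\frac1R\sum_{a'\in\mathcal G}A_{ia'}\right),\tag{15}$$
where $A_{ia}/s_a$ is read as $0$ when $a\notin\mathcal G$. The other coordinates do not change.

After the last round, we round $x^R$ and output the resulting set together with $S^R$.

Below, $\mathbb E$ is the expectation over one round, starting from any reachable state at time $t<R$.

**Lemma 18.** *The vectors $x^0,\dots,x^R$ are nonnegative. If $i$ is active at time $t$ and is drawn in the next round, then $x_i^{t+1}\ge\beta A_{ii}/s_i$. For every facility $i$,*
$$\mathbb E[x_i^{t+1}]=x_i^t-s_i/R,\qquad\mathbb E[(\Delta_i^{t+1})^2]\le(\Delta_i^t)^2+\beta^4s_i^2/R.$$

*Proof.* For $i\in\mathcal G$, inequality (13) and Cauchy–Schwarz give
$$\frac1R\Big|\sum_{a\in\mathcal G}A_{ia}\Big|\le\frac{\beta s_i\sqrt R}R\le\beta s_i.$$
By (14), $A_{ia}/s_a\ge-s_i$. So one round lowers an active coordinate by at most $(\beta+\beta^2)s_i\le s_i/2$. It follows that $\Delta_i^t\ge-s_i$ at all times, and hence $x^t\ge0$.

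If an active facility $i$ is drawn, then
$$x_i^{t+1}\ge s_i-s_i/2-\beta^2s_i+\beta A_{ii}/s_i\ge\beta A_{ii}/s_i.$$

The increment in (15) has mean zero. Its variance is at most $\frac{\beta^2}R\sum_{a\in\mathcal G}A_{ia}^2/s_a\le\beta^4s_i^2/R$. This proves the last two assertions. $\square$

We first consider the facility cost. Let
$$Q_t=f(S^t)+\sum_{i\notin S^t}f_ix_i^t.$$

**Lemma 19.** *Let $\mathcal A_t$ be the set of facilities that are active at time $t$ and are not in $S^t$. Then*
$$\mathbb E[Q_{t+1}]\le Q_t-\frac\beta R\sum_{i\in\mathcal A_t}f_iA_{ii}.$$

*Proof.* The contribution of a facility in $S^t$ does not change. For $i\notin S^t$, the coefficient of $f_i$ in $Q_{t+1}$ is
$$\mathbf 1[a=i]+x_i^{t+1}-\mathbf 1[a=i]\,x_i^{t+1}.$$
By Lemma 18, the first two terms have total expectation $x_i^t$. The subtracted term is nonnegative. If $i$ is active, its expectation is at least $(s_i/R)\cdot\beta A_{ii}/s_i=\beta A_{ii}/R$. $\square$

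We next consider the coverage. We count only the elements of
$$\mathcal U_2=\{u\in\mathcal U_1:y(u)\le2,\ \epsilon\nu_u\le1\}.$$
For $u\in\mathcal U_2$, put $\kappa_u=\epsilon(2\nu_u+6\beta^2)$. These elements satisfy $s(u)\le\tau$ and $0\le\kappa_u\le8$. By Lemma 14, Lemma 16(2) and the identity $\epsilon\beta^2=\eta$,
$$w(\mathcal U_1\setminus\mathcal U_2)=O(\eta),\qquad\sum_{u\in\mathcal U_2}w_u\kappa_u=O(\eta).\tag{16}$$
Define
$$Y_u^t=\mathbf 1[S^t\cap\mathcal F_u=\emptyset]\cdot\exp\left(-x^t(u)+\rho_t\kappa_u\right).$$

**Lemma 20.** *For every $u\in\mathcal U_2$, we have $\mathbb E[Y_u^{t+1}]\le Y_u^t$.*

*Proof.* We may assume $S^t\cap\mathcal F_u=\emptyset$, since otherwise both sides are zero. Let $v\le b_u$ be the indicator vector of the active facilities in $\mathcal F_u$. Put $J_a=\beta(Av)_a/s_a$ for $a\in\mathcal G$, and $J_a=0$ for every other outcome $a$. Let $\mu=\sum_{a\in\mathcal F}s_aJ_a$. When $a$ is drawn,
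$$x^{t+1}(u)=x^t(u)+J_a-\frac{s(u)+\mu}R.\tag{17}$$
By (14), $J_a\ge-\beta s(u)\ge-\beta\tau\ge-1$ for small $\beta$. Hence $e^{-J_a}\le1-J_a+J_a^2$, and
$$\begin{aligned}
\mathbb E\left[\mathbf 1[a\notin\mathcal F_u]\,e^{-J_a}\right]&=1-\frac{s(u)}R+\frac1R\sum_{a\in\mathcal F\setminus\mathcal F_u}s_a(e^{-J_a}-1)\\
&\le\exp\left(\frac1R\Big(-s(u)-\mu+\sum_{a\in\mathcal F_u}s_aJ_a+\sum_{a\in\mathcal F}s_aJ_a^2\Big)\right).
\end{aligned}$$
In view of (17) and $\rho_{t+1}=\rho_t-1/R$, it remains to show that the last two sums add up to at most $\kappa_u$. By (12) and Lemma 16(3),
$$\begin{aligned}
\sum_{a\in\mathcal F_u}s_aJ_a+\sum_{a\in\mathcal F}s_aJ_a^2&=\beta\,b_u^\top Av+\beta^2v^\top AD^{-1}Av\\
&\le\tfrac12b_u^\top Ab_u+\tfrac32\beta^2v^\top Av\\
&\le\tfrac12\epsilon\nu_u+\tfrac32\beta^2\epsilon(\nu_u+4)\le\kappa_u.
\end{aligned}$$
The first inequality also uses $(b_u-\beta v)^\top A(b_u-\beta v)\ge0$. $\square$

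The saving in Lemma 19 comes only from facilities that are still active and unopened. To keep track of them, define for $i\in\mathcal G$
$$\pi_i^t=1-\mathbf 1[i\in S^t]-4(\Delta_i^t/s_i)^2-\rho_t(s_i+4\beta^4).$$

**Claim 21.** *For $i\in\mathcal G$, we have $\pi_i^t\le\mathbf 1[i\in\mathcal A_t]$ and $\mathbb E[\pi_i^{t+1}]\ge\pi_i^t$.*

*Proof.* Always $\pi_i^t\le1$. If $i\notin\mathcal A_t$, then $i\in S^t$ or $(\Delta_i^t/s_i)^2>1/4$, so $\pi_i^t\le0$.

In one round, the first two subtracted terms grow in expectation by at most $s_i/R$ and $4\beta^4/R$, the latter by Lemma 18. The third falls by exactly the sum of these amounts. $\square$

**Lemma 22.** *The draws can be chosen deterministically so that the output has profit at least $P^*+\eta$.*

*Proof.* Consider the potential
$$\Phi_t=Q_t+\sum_{u\in\mathcal U_2}w_uY_u^t-\beta\rho_t\sum_{i\in\mathcal G}f_iA_{ii}\pi_i^t.$$
We have $A_{ii}\ge0$ and $\rho_{t+1}\ge0$. So Lemmas 19 and 20 and Claim 21 give
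$$\mathbb E[\Phi_{t+1}]-\Phi_t\le\beta\left(-\frac1R-\rho_{t+1}+\rho_t\right)\sum_{i\in\mathcal G}f_iA_{ii}\pi_i^t=0.$$
In each round, choose the outcome that minimizes $\Phi_{t+1}$ among the at most $m+1$ outcomes of positive probability. Then $\Phi_R\le\Phi_0$.

After $x^R$ is rounded, the expected facility cost is at most $Q_R$. An element $u\in\mathcal U_2$ remains uncovered with probability $Y_u^R$. Since $\rho_R=0$, the method of conditional expectations gives a set of profit at least $w(\mathcal U_2)-\Phi_R$. This is at least
$$w(\mathcal U_2)-\Phi_0=\left[\sum_{u\in\mathcal U_2}w_u\left(1-e^{-2s(u)+\kappa_u}\right)-2f\cdot s\right]+\beta\sum_{i\in\mathcal G}f_iA_{ii}(1-s_i-4\beta^4).\tag{18}$$

We compare the bracket with $P(2s)$. Write $2s=\tau q$, where $q=(y+r)/2\in\mathcal K$. Then $P(2s)\ge P^*-4\eta$ by (4). Since $1-e^{-\tau q(u)}\le L\min\{1,q(u)\}$, inequalities (6) and (16) show that the elements outside $\mathcal U_2$ contribute $O(\eta)$ to $P(2s)$. Since $\kappa_u\le8$, we have $e^{\kappa_u}-1=O(\kappa_u)$. By (16), the terms $\kappa_u$ therefore cost a further $O(\eta)$. So the bracket is at least $P^*-O(\eta)$.

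For the last sum in (18), inequality (14) gives
$$A_{ii}(1-s_i-4\beta^4)\ge\tfrac12A_{ii}-s_iA_{ii}\ge\tfrac12\epsilon y_i-\tfrac32s_i^2.$$
By (5), $\sum_{i\in\mathcal G}f_iy_i\ge1-\beta^2\ge1/2$. By (11), $\|s\|^2=O(\eta)$. Hence (18) is at least
$$P^*+\frac{\beta\epsilon}4-O(\eta)=P^*+\left(\frac1{4\beta}-O(1)\right)\eta.$$
The hidden constant does not depend on $\beta$. For small enough $\beta$, the right side is at least $P^*+\eta$. $\square$

### 3.4. Bounding the Total Cost

*Proof of Theorem 7.* For each choice of unit, the algorithm performs the following steps and adds every set it finds to its list.

1. Compute $x^\circ$ and round it.
2. Compute $p$, $r$ and the vectors $z^u$. If one of them is concentrated, round $\tau$ times that vector and end the trial.
3. Compute $(y,X)$ as in Section 3.2. If $y$ or some $X_i/y_i$ is concentrated, round $\tau$ times that vector and end the trial.
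4. Compute $A$ and run the procedure of Lemma 22.

A trial also ends if $\mathcal K$ is empty or if step 3 finds no pair with the required properties.

Consider the trial with $1\le f(O)\le2$. If $\mathbf 1_O\notin\mathcal K$, step 1 gives profit at least $V(\mathbf 1_O)+\eta$. If $\mathbf 1_O\in\mathcal K$, then by Claim 11 and Lemmas 15 and 22, one of steps 2–4 gives profit at least $P^*+\eta\ge V(\mathbf 1_O)+\eta$.

It remains to account for precision. All the vectors and matrices computed are rational and of polynomial size. This includes $\Delta^t$, since each coordinate is a sum of at most $R$ numbers from a list fixed in advance. The remaining irrational quantities are exponentials, which we evaluate to polynomially many bits.

Evaluating each potential to within $\eta/(8R)$ loses at most $\eta/4$ over all rounds. Replacing each probability $1-e^{-x_i}$ by a rational probability within $\eta/\big(4m(w(\mathcal U)+f(\mathcal F))\big)$ of it loses at most another $\eta/4$. The conditional expectations can then be computed exactly.

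The algorithm thus runs in polynomial time, and its profit is at least
$$V(\mathbf 1_O)+\frac\eta2\ge V(\mathbf 1_O)+\frac\eta4f(O).$$
Since $\eta\ge\beta^3/(2m^{1/3})$, the theorem holds with $c'_L=\beta^3/8$. $\square$

*Proof of Theorem 2.* Let $\tau=\gamma-1$ and $\xi=c'_L/(6\lceil m^{1/3}\rceil)$. Compute $S_0$ by Lemma 4. Apply Theorem 7 to the instance of Claim 6 to obtain $T$, and return $S=S_0\cup T$.

Every solution $O$ has $g(O)\ge C(S_0)-C(O)$. Therefore
$$\begin{aligned}
\mathsf{cost}(S)&\le f(S_0)+C(S_0)-\big(g(T)-f(T)\big)\\
&\le f(S_0)+e^{-\tau}C(S_0)+(1-e^{-\tau})C(O)+(\tau-c'_Lm^{-1/3})f(O)\\
&\le(1+3\xi+\tau-c'_Lm^{-1/3})f(O)+(1+2e^{-1-\tau})C(O).
\end{aligned}$$
This proves the theorem with $c_L=c'_L/2$. $\square$

*Proof of Theorem 1.* Apply Theorem 2 with $L=3$, and write $\delta=c_3m^{-1/3}\le1$. Choose a rational $\gamma$ of $O(\log(2m))$ bits with
$$\alpha_*+\delta/4\le\gamma\le\alpha_*+\delta/2.$$
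Then $4/3\le\gamma\le2$. The factor for the facility cost is $\gamma-\delta\le\alpha_*-\delta/2$. The factor for the connection cost is
$$1+2e^{-\gamma}\le1+2e^{-\alpha_*}-2e^{-2}\cdot\frac\delta4\le\alpha_*-\frac\delta{16}.$$
Taking $O$ to be an optimal solution gives Theorem 1 with $c=c_3/16$. $\square$

## References

[1] N. Bansal. Constructive algorithms for discrepancy minimization. In *FOCS*, 2010.

[2] J. Byrka and K. Aardal. An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. *SIAM J. Comput.*, 39(6), 2010.

[3] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

[4] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, and Z. Wang. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229, 2026.

[5] M. Charikar and S. Guha. Improved combinatorial algorithms for the facility location and $k$-median problems. In *FOCS*, 1999.

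[6] M. Charikar, M. Hajiaghayi, and H. Karloff. Improved approximation algorithms for label cover problems. *Algorithmica*, 61, 2011.

[7] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In *STOC*, 2011.

[8] Y. Filmus, R. Schwartz, and A. V. Smal. Separating coverage and submodular: maximization subject to a cardinality constraint. arXiv:2411.05553, 2024.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms*, 31(1), 1999.

[11] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[12] K. Jain, M. Mahdian, and A. Saberi. A new greedy approach for facility location problems. In *STOC*, 2002.

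[13] S. Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. *Information and Computation*, 222, 2013.

[14] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.*, 1(2), 1991.

[15] M. Mahdian, Y. Ye, and J. Zhang. Approximation algorithms for metric facility location problems. *SIAM J. Comput.*, 36(2), 2006.

[16] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

[17] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. Syst. Sci.*, 37(2), 1988.

[18] D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *STOC*, 1997.
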